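# Safe Probing Identifies a Robot's Goal at a Root-Exponential Rate, and No Faster, under Bounded Sensor Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately an observer with a coarse position sensor can identify the goal of a planar robot that uses a control barrier function based quadratic program. The observer may steer probe robots, which the robot treats as obstacles, but must keep them outside its safety margin. We assume undisturbed dynamics, exact control of the probes, a known starting point, and a goal drawn uniformly from a small square at distance $L$. For sensor errors bounded by $\sigma<L/2$, the best accuracy attainable in time $T$ with probability one half is $\exp(-\Theta(\sqrt T))$. No number of probes can do better. Four probes, which are allowed to coincide with one another, attain this rate for all but a vanishing fraction of goals. They do so while keeping two independent constraints active at all times, which is the regime where excitation-based identification fails. For Gaussian errors, we show that accuracy better than $\exp(-O(T^{2/3}))$ is impossible, and that three mutually separated probes attain $\exp(-\Omega(\sqrt{T/\log T}))$ with probability tending to one.

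## 1 Introduction

Optimization-based controllers let each robot in a team pursue its own task while avoiding the others [3]. The resulting motion also discloses that task. Grover, Liu and Sycara [1] asked when an observer can recover a robot's goal from its motion. With exact measurements, their adaptive observer converges exponentially under an excitation condition. This condition always fails while two linearly independent constraints are active [1, Theorem 6]. They concluded that interactions hinder identification, and left open which interventions by an external robot could help. Their sequel [2] uses the inequalities in the KKT conditions to confine the goal to a region even without excitation. It also assumes exact measurements and a passive observer.

We ask how far intervention can improve these results. *If the observer may act in any safe way, but sees the robot only through a coarse sensor, how fast can its error decay?* Two effects compete. Obstacles can amplify a tiny difference between goals into a visible difference between trajectories. However, a safe obstacle can never push the robot away from its goal, so every visible motion spends part of a finite budget.

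Recent work recovers constraints from a safety filter whose nominal input is known [4], and obfuscates goals against a passive observer [5]. Probing an agent to learn its intent is an established idea [6, 7], and [8] bounds the time that safe probes need to distinguish finitely many preferences. Limits of input design under bounded errors are classical for linear systems [9]. To our knowledge, none of these works gives a rate for the problem above.

Several of our tools have precedents. Repeated amplification of a residual error appears in feedback coding [10] and quantized control [11]. Our counting argument is in the spirit of data-rate theorems [13], and uses a causal version of the entropy bound for Sobolev balls [12]. The Gaussian lower bound follows the standard divergence method (see [14]).

In section 2, we review the controller, and in section 3 we formulate the observer's problem. In section 4, we use the KKT conditions to derive the budget and a certificate that a planned trajectory is followed exactly. Sections 5 and 6 contain the main results. They are summarized below, where $\varepsilon$ is the accuracy and $\rho$ is the size of the prior.

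| Sensor errors | Probes | Best $\log(\rho/\varepsilon)$ in time $T$ |
|---|---|---|
| Bounded | None | $O(1)$ |
| Bounded | Any number | $O(\sqrt T)$ (Theorem 1) |
| Bounded, $\sigma<L/2$ | Four, allowed to coincide | $\Omega(\sqrt T)$ (Theorem 2) |
| Gaussian | Any number | $O(T^{2/3})$ (Theorem 3) |
| Gaussian | Three, mutually separated | $\Omega(\sqrt{T/\log T})$ (Theorem 4) |

Thus designed interactions make identification far easier, but no safe intervention restores exponential convergence. We conclude in section 7.

## 2 Avoidance Control among Probing Robots

We use the controller of [1]. The ego robot has position $x\in\mathbb R^2$, goal $g$, gain $k>0$ and nominal control $\hat u=k(g-x)$. With other robots at $o_1,\dots,o_M$, it follows $\dot x=u^*$, where

$$u^*=\arg\min_u\|u-\hat u\|^2\quad\text{subject to}\quad a_j^Tu\le b_j\quad\forall j,\tag{1}$$

$$a_j=o_j-x,\qquad b_j=\tfrac\gamma2\left(\|a_j\|^2-D^2\right).$$

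Here $D>0$ is the safety margin and $\gamma>0$. Completing the square shows that constraint $j$ is equivalent to

$$\|o_j-(x+u/\gamma)\|^2\ge\|u/\gamma\|^2+D^2.\tag{2}$$

The other robots belong to the observer, and we call them *probes*. A probe *touches* the ego robot if $\|a_j\|=D$.

## 3 Active Identification Problem Formulation

**Assumption 1.** The ego robot starts at $(-L,0)$ and follows (1) without disturbances. Its goal is uniform on $\Theta=[-\rho,\rho]^2$, where $\rho\le L/200$ and $D\le L/10$. The observer knows everything except $g$.

**Assumption 2.** The observer takes finitely many readings of $x$. It places the probes at time $0$ and moves them exactly along continuous paths, which may depend on earlier readings and on private random bits. At time $T$ it outputs an estimate $\hat g$.

We consider two sensors.

- *Bounded errors.* The observer chooses its reading times adaptively. Each reading is within $\sigma$ of $x$. It is chosen by an adversary who knows $g$ and the past of the run.
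- *Gaussian errors.* The readings are $y_i=x(i\Delta)+\sigma\xi_i$ for $1\le i\le N=\lfloor T/\Delta\rfloor$. The period $\Delta$ is fixed, and the $\xi_i$ are independent standard normal vectors.

**Definition 1.** A run is *safe* if $\|a_j(t)\|\ge D$ for all $j$ and all $t\le T$. It *succeeds with accuracy $\varepsilon$* if it is safe and $\|\hat g-g\|\le\varepsilon$. For bounded errors, $\varepsilon^*(T)$ is the infimum of those $\varepsilon$ for which some strategy, with any number of probes, succeeds with probability at least $1/2$ against every adversary.

Our lower bounds hold for any choice of solution of the closed loop. For our constructions, we prove that the solution is unique on the successful runs.

## 4 Analysis using KKT Conditions

A feasible velocity $u^*$ solves (1) if and only if

$$\hat u-u^*=\sum_j\mu_ja_j,\qquad\mu_j\ge0,\qquad\mu_j(a_j^Tu^*-b_j)=0.\tag{3}$$

The first consequence is the budget. It is the usual descent property of a projected gradient.

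**Lemma 1.** *As long as a run is safe, $\|\dot x\|\le2kL$ and $\int\|\dot x\|^2dt\le kL^2$.*

*Proof.* Safety gives $b_j\ge0$, so (3) gives $(\hat u-u^*)^Tu^*=\sum_j\mu_jb_j\ge0$. Hence

$$\|u^*\|^2\le\hat u^Tu^*=-\frac{d}{dt}\,\frac k2\|x-g\|^2.$$

Thus $\|x-g\|$ is non-increasing and $\|u^*\|\le k\|x-g\|$. Both claims follow from $\|x(0)-g\|\le1.01L$. ∎

The second consequence lets the observer know the robot's position exactly without measuring it. Our probes will create degenerate active sets, so uniqueness needs a proof. The estimate below is of the upper-Lipschitz type in [15].

**Lemma 2.** *Let $p$ be a $C^1$ path on a compact time interval, and let the probes move continuously. Evaluate $a_j,b_j,\hat u$ at $x=p(t)$, and suppose that at all times:*

1. *every $\|a_j\|\ge D$, and $\dot p$ is feasible;*
2. *two fixed constraints, say 1 and 2, are active at $\dot p$ and linearly independent, and $\hat u-\dot p=\mu_1a_1+\mu_2a_2$ with $\mu_1,\mu_2>0$;*
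3. *the vectors $a_j$ of the touching probes lie in an open half-plane through the origin.*

*Then $p$ is the only solution of (1) from its initial point.*

*Proof.* By (3), $p$ is a solution. By condition 3, a strictly feasible velocity exists at each time. By compactness, we can choose such velocities $v(t)$ bounded and with slack bounded below. The multipliers $\mu_1,\mu_2$ are continuous, so they are bounded above and away from zero.

Let $u$ solve (1) at a point $x$ with $d=\|x-p(t)\|$ small. All constants below are uniform in $t$. The data of (1) change by $O(d)$, so $(1-\lambda)\dot p+\lambda v$ is feasible at $x$ for some $\lambda=O(d)$.

Put $w=\mu_1a_1+\mu_2a_2$ and $z=u-\dot p$. Optimality of $u$ gives $\|w-z\|\le\|w\|+O(d)$. Hence $u$ is bounded and $w^Tz\ge-O(d)$. Feasibility of $u$ gives $a_i^Tz\le O(d)$ for $i=1,2$. Together these imply $|a_i^Tz|=O(d)$ for $i=1,2$, so $\|z\|=O(d)$. Grönwall's inequality now gives uniqueness. ∎

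We will meet condition 2 with one formation. For a heading $\beta$, define the unit vectors

$$e=(\cos\beta,-\sin\beta),\qquad\tau=(\sin\beta,\cos\beta),\qquad f=\tfrac12(e+\sqrt3\,\tau).$$

Suppose $\dot p=s\tau$ with $0\le s\le\gamma D/2$. Place a *wall probe* at $p+De$ and a *lead probe* at $p+\ell f$, where

$$\ell=\nu+\sqrt{\nu^2+D^2}\in[D,2D],\qquad\nu=\frac{\sqrt3\,s}{2\gamma}.$$

The wall constraint is active because $e^T\tau=0$. The lead constraint is active because $\ell^2-D^2=2\nu\ell$. The two probes are at least $D$ apart, since $e$ and $f$ make an angle of $60^\circ$.

A vector $w$ is a positive combination of $e$ and $f$ whenever $0<w^T\tau<w^Te$. Therefore condition 2 holds if

$$s/k<(g-p)^T\tau<(g-p)^Te.\tag{4}$$

## 5 Identification under Bounded Errors

### 5.1 No probes

Without probes, the trajectories for goals $g$ and $g'$ differ by $(1-\mathrm e^{-kt})(g-g')$. Divide $\Theta$ into $\lceil2\rho/\sigma\rceil^2$ equal squares. The adversary can report the trajectory belonging to the center of the square that contains $g$. The success probability is then at most $\lceil2\rho/\sigma\rceil^2\pi\varepsilon^2/(4\rho^2)$. So success with probability $1/2$ requires $\varepsilon\ge\min(\sigma,\rho)/4$, however long the observer waits.

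### 5.2 Any number of probes

Roughly, each bit that passes through the sensor requires a displacement of order $\sigma$. Making $n$ such displacements in time $T$ uses about $(n\sigma)^2/T$ of the budget $kL^2$. This suggests $n\lesssim L\sqrt{kT}/\sigma$.

Two issues must be handled. The timing of a displacement also carries information, and the adversary must act causally because the probes respond to its reports. The next lemma resolves both.

**Lemma 3.** *Let $n=\lceil L\sqrt{kT}/\sigma\rceil$. There is a causal rule that turns every path $x$ on $[0,T]$ obeying the bounds of Lemma 1, with the given $x(0)$, into a signal $y$ with $\|y-x\|\le\sigma$ at all times. The rule produces at most $\mathrm e^{1800n}$ different signals.*

*Proof.* Let $h=T/n$, and choose $J\ge0$ with $2kLh2^{-J}\le\sigma/4$. A *grid time* is a multiple of $h2^{-J}$. Its *level* is the least $j\ge0$ for which it is a multiple of $h2^{-j}$. Define increasing thresholds

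$$\eta_j=\sigma\left(\tfrac34-\tfrac12\,2^{-j/4}\right)\in[\sigma/4,\,3\sigma/4).$$

Start with $y=x(0)$. At a grid time of level $j$, if $\|x-y\|>\eta_j$, *reset* $y$ to a nearest point of the lattice $x(0)+\frac\sigma8\mathbb Z^2$. At all other times keep $y$ constant.

(a) *Accuracy.* Just after a grid time of level $j$, the error is at most $\eta_j$. Before the next grid time it grows by at most $\sigma/4$, so it never exceeds $\sigma$. A reset therefore moves $y$ by at most nine lattice steps in each coordinate. This leaves at most $361$ possible jumps.

(b) *Number of resets.* Suppose a reset occurs at a time $t$ of level $j\ge1$. The time $t'=t-h2^{-j}$ has level at most $j-1$. Let $t''$ be the last reset in $[t',t)$, or $t'$ if there is none. The error just after $t''$ is at most $\eta_{j-1}$, and $y$ is constant on $[t'',t)$. Hence

$$\|x(t)-x(t'')\|\ge\eta_j-\eta_{j-1}\ge\sigma2^{-j/4}/11.$$

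By Cauchy–Schwarz, $\int_{t'}^t\|\dot x\|^2\ge\sigma^22^{j/2}/(121h)$. For fixed $j$, the intervals $[t',t]$ are disjoint. Since $kL^2h/\sigma^2\le n$, there are at most $N_j=121n2^{-j/2}$ resets of level $j$.

(c) *Counting.* The signal is determined by its reset times and jumps. Level $0$ contributes at most $362^n\le\mathrm e^{6n}$ patterns. Level $j\ge1$ has at most $n2^j$ times. With $z=4^{-j}$, it contributes at most

$$\sum_{i\le N_j}\binom{n2^j}{i}361^i\le z^{-N_j}(1+361z)^{n2^j}\le\exp\!\big(n\,[121\,j2^{-j/2}\log4+361\cdot2^{-j}]\big).$$

Since $\sum_{j\ge1}j2^{-j/2}<8.25$, the product over all levels is below $\mathrm e^{1800n}$. ∎

**Theorem 1.** *Under Assumptions 1 and 2 with bounded errors, there is an adversary against which every strategy, with any number of probes, succeeds with accuracy $\varepsilon$ with probability at most*

$$\frac{\pi\varepsilon^2}{4\rho^2}\exp\!\Big(1800\big\lceil L\sqrt{kT}/\sigma\big\rceil\Big).$$

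*Proof.* The adversary reports the signal of Lemma 3 while the run is safe, and the true position afterwards. By Lemma 1, these reports are admissible.

Fix the observer's random bits. On a safe run, the reading times, the probe paths and $\hat g$ are all determined by the signal $y$. So safe runs produce at most $\mathrm e^{1800n}$ estimates. Each estimate is accurate for a set of goals of area at most $\pi\varepsilon^2$. Divide by the area of $\Theta$ and average over the random bits. ∎

### 5.3 Four probes

We now make the robot spell out the binary digits of its goal. The robot rests on a line through the center of the current uncertainty rectangle. The probes then offer it two mirror-image routes, each a quarter turn about that center. The robot takes the route on its goal's side of the line.

One coarse reading reveals the choice, and the turn leaves the robot in position for the next test. Both routes spiral inward only slightly, so the test can be repeated many times.

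**Lemma 4.** *Choose coordinates in which the robot is at $(-r_0,0)$. Suppose*

$$\|g\|\le\delta,\quad|g_2|\ge m,\quad0<m\le\delta\le L\phi/5,\quad\phi\le0.15,\quad \tfrac L2\,\mathrm e^{1.6\phi}\le r_0\le L.$$

*There is a motion of four probes, independent of $g$, that takes the robot from rest to rest at $(0,r_1\operatorname{sign}g_2)$, where $r_1\in[r_0\mathrm e^{-1.6\phi},r_0]$ does not depend on $g$. The conditions of Lemma 2 hold throughout, and the duration is at most*

$$\frac8k\Big(\log\frac Lm+\frac{\pi}{2\phi}\Big)+\frac{4\pi L}{\gamma D}.\tag{5}$$

*Proof.* For $0\le\psi\le\pi/2$, define the upper route by

$$p=r(-\cos\psi,\sin\psi),\qquad\theta=\min(\psi,\phi),\qquad\frac{dr}{d\psi}=-r\tan\theta,\qquad r(0)=r_0.$$

Since $\frac\pi2\tan\phi\le1.6\phi$, we have $L/2\le r_0\mathrm e^{-1.6\phi}\le r\le L$. Differentiation gives $\dot p=s\tau$, with heading $\beta=\psi+\theta$ and speed $s=r\dot\psi/\cos\theta$. We require

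$$0\le\dot\psi\le\omega(\psi):=\min\Big\{\frac k4\Big(\theta+\frac mL\Big),\ \frac{\gamma D}{4L}\Big\}.$$

This gives $s\le0.26k(r\theta+m)$ and $s\le\gamma D/2$.

The solution of $\dot\Psi=\omega(\Psi)$ goes from $0$ to $\pi/2$ in time $t_*=\int_0^{\pi/2}d\psi/\omega$. Take

$$\psi(t)=\Psi\big(t_*\sin^2(\pi t/4t_*)\big),\qquad 0\le t\le 2t_*.$$

This meets the requirement, and it starts and ends at rest. Integrating $1/\omega$ shows that $2t_*$ is at most (5).

Two probes are the wall and lead probes of $p$. The other two are their reflections in the horizontal axis. By symmetry, it suffices to check Lemma 2 for $p$ when $g_2\ge m$.

(a) *Condition 2.* We have $(g-p)^T\tau=r\sin\theta+g^T\tau$ and $\delta\le0.4r\phi\le0.06r$.

If $\psi\le\phi$, then $\beta=2\theta\le0.3$ and $g^T\tau\ge0.95m-2\delta\theta$. Hence $(g-p)^T\tau\ge0.87r\theta+0.95m$.

If $\psi\ge\phi$, then $(g-p)^T\tau\ge0.99r\phi-\delta\ge0.59r\phi$, while $m\le0.4r\phi$.

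In both cases,

$$(g-p)^T\tau\ge0.4(r\theta+m)>s/k.$$

Also $(g-p)^T\tau\le0.21r$, whereas $(g-p)^Te\ge r\cos\theta-\delta\ge0.92r$. This proves (4).

(b) *Condition 1.* We claim that $p$, the point $c=p+\dot p/\gamma$, and the wall and lead probes all lie in the closed upper half-plane. This is clear for $p$. The wall probe has height

$$r\sin\psi-D\sin\beta\ge(r-2D)\sin\psi\ge0.$$

If $\beta\le\pi/3$, the vertical components of $\tau$ and $f$, namely $\cos\beta$ and $\cos(\beta+\pi/6)$, are non-negative. If $\beta>\pi/3$, then $\psi>0.89$, so the height of $p$ exceeds $3D$. This is larger than both $\ell$ and $s/\gamma$, and the claim follows.

Reflecting a probe therefore cannot decrease its distance to $p$ or to $c$. So the reflected probes are at least $D$ from $p$, and by (2) their constraints are satisfied.

(c) *Condition 3.* A reflected probe can touch $p$ only if it coincides with its original or if $p$ is on the axis. In the latter case $\beta=0$. So every touching probe is within $60^\circ$ of the direction $e$. ∎

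**Theorem 2.** *Suppose Assumptions 1 and 2 hold, with errors bounded by $\sigma<L/2$. For every $T\ge T_0(k,\gamma,D,L,\rho)$, there is a deterministic strategy with four probes, which may coincide with one another, and at most $\sqrt{kT}$ readings that has the following property. For all goals outside a set of probability at most $\mathrm e^{-\sqrt{kT}/40}$, and for every adversary, the run is safe and*

$$\|\hat g-g\|\le\rho\,\mathrm e^{-\sqrt{kT}/40}.$$

*On these runs, two linearly independent constraints are active at every $t\in[0,T]$. The same strategy works if the true gain is any number at least $k$.*

*Proof.* We use $n$ rounds, indexed by $j=0,\dots,n-1$, with

$$m=\rho2^{-n},\qquad\delta_j=2\rho2^{-j/2},\qquad\phi_j=\frac{5\delta_j}L+\frac1{10n}\le0.15.$$

(a) *One round.* Before round $j$, the observer holds a rectangle $Q_j\ni g$ with center $q_j$, starting from $Q_0=\Theta$. The robot rests at a known point of the *test line* through $q_j$. This line is horizontal for even $j$ and vertical for odd $j$. The half-diagonal of $Q_j$ is at most $\delta_j$.

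Apply Lemma 4 with origin $q_j$ and parameters $\delta_j,\phi_j,m$, and then take one reading. The robot is at least $L/2>\sigma$ from the test line, so the reading lies on the same side as $g$. Let $Q_{j+1}$ be the half of $Q_j$ on that side. The robot, $q_j$ and $q_{j+1}$ all lie on the perpendicular through $q_j$, which is the next test line.

(b) *Rearranging the probes.* After a turn, the robot is held at rest by its wall and lead probes. Let $e'$ point from the robot to $q_{j+1}$. Both probes are within $60^\circ$ of $e'$, and $g-p$ is within $4^\circ$ of $e'$.

Bring the other two probes into contact in the directions $\pm60^\circ$ from $e'$, keeping them farther than $D$ until they arrive. These two now satisfy condition 2 with $\dot p=0$. Slide the first two along the circle of radius $D$ to the direction $e'$. Lemma 2 shows that the robot stays at rest during both steps.

The result is the starting formation of Lemma 4, in which the probes are also placed at time $0$. We allow time $1/k$ for the rearrangement. After the last round the probes stay still.

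(c) *Distance to the center.* We have $\sum_j\phi_j\le0.28$. Each shift of the center is toward the robot, and the shifts total at most $2\rho$. By induction, the robot's distance to the current center stays between $L\mathrm e^{-1.6\cdot0.28}-2\rho>0.6L$ and $L$. So the radius hypothesis of Lemma 4 holds in every round.

(d) *Exceptional goals.* Over all histories, there are at most $\sum_{j<n}2^{\lfloor j/2\rfloor}\le3\cdot2^{n/2}$ test lines. The goals within $m$ of one line have probability at most $m/\rho$. So outside a set of probability $3\cdot2^{-n/2}$, the margin hypothesis of Lemma 4 also holds in every round. For these goals, $\hat g=q_n$ has error at most $2\rho2^{-n/2}$.

(e) *Time.* By (5), each round lasts at most $132n/k+c_0$, where $c_0$ does not depend on $n$. For large $T$, we can therefore take $n=\lfloor\sqrt{kT/140}\rfloor$. The stated bounds follow because $(\log2)/(2\sqrt{140})>1/40$.

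Safety and the two active constraints are conditions 1 and 2 of Lemma 2. Finally, (4) remains true when $k$ is increased. ∎

Combining Theorems 1 and 2 gives, for $\sigma<L/2$ and large $T$,

$$\boxed{\ \frac{\sqrt{kT}}{40}\ \le\ \log\frac{\rho}{\varepsilon^*(T)}\ \le\ 900\Big\lceil\frac L\sigma\sqrt{kT}\Big\rceil+1.\ }$$

The exponent $1/2$ is therefore exact. When $\sigma$ is a fixed fraction of $L$, the two sides agree up to a constant that depends only on that fraction.

**Remark.** On the successful runs of Theorem 2, the regressor of [1] is identically zero. Its adaptive observer would never update its estimate, even with exact measurements. The information enters at the start of each turn, when one vertex of the feasible set splits into two and the goal determines which one the robot follows. Between these instants, the loss of excitation helps the observer: it makes the robot's position independent of the remaining digits of $g$, and hence exactly known.

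## 6 Identification under Gaussian Errors

Random errors can be averaged, so a small displacement becomes visible if the robot is held long enough. This weakens the lower bound. It also removes the need for probes that come close to one another.

### 6.1 Any number of probes

The budget forces the path to be slow most of the time. Each reading is then well predicted by an average of recent readings, so it carries little new information.

**Theorem 3.** *Under Assumptions 1 and 2 with Gaussian errors, any strategy that succeeds with accuracy $\varepsilon$ with probability at least $1/2$ satisfies*

$$\log\frac\rho\varepsilon\le\Big(\frac{4kL^2\Delta}{\sigma^2}+2\Big)N^{2/3}+1,\qquad N=\lfloor T/\Delta\rfloor\ge1.$$

*Proof.* Freeze the robot when the run first becomes unsafe. This does not change any successful run, and the bounds of Lemma 1 now hold on every run. Write $x_i=x(i\Delta)$. For non-positive indices and times, set $x$ and $y$ equal to $x(0)$.

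Let $\bar y_i$ be the average of $y_{i-1},\dots,y_{i-B}$. Cauchy–Schwarz gives

$$\mathbb E\|x_i-\bar y_i\|^2\le2B\Delta\,\mathbb E\int_{(i-B)\Delta}^{i\Delta}\|\dot x\|^2dt+\frac{4\sigma^2}B.$$

Let $P$ be the joint law of $g$, the random bits and the readings. Let $P_0$ be the law in which each $y_i$ is instead drawn from $\mathcal N(\bar y_i,\sigma^2I)$. The chain rule for relative entropy and Lemma 1 give

$$K:=\mathrm{KL}(P\|P_0)=\sum_{i=1}^N\frac{\mathbb E\|x_i-\bar y_i\|^2}{2\sigma^2}\le\frac{B^2\Delta kL^2}{\sigma^2}+\frac{2N}B.$$

Under $P_0$, the estimate is independent of $g$. So the event $\|\hat g-g\|\le\varepsilon$ has $P_0$-probability at most $\pi\varepsilon^2/(4\rho^2)$, while its $P$-probability is at least $1/2$. Data processing gives

$$\tfrac12\log\frac{4\rho^2}{\pi\varepsilon^2}\le K+\log2.$$

Take $B=\lceil N^{1/3}\rceil$. ∎

### 6.2 Three mutually separated probes

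The two routes can share one stationary wall probe for a short distance. We stop the robot there and identify its route by averaging. We then escort it along that route alone.

**Theorem 4.** *Under Assumptions 1 and 2 with Gaussian errors, there are a constant $c>0$ and, for each large $T$, a strategy with three probes that succeeds with accuracy $\rho\exp(-c\sqrt{T/\log T})$ with probability tending to one. The probes stay at least $D$ from one another. The constant depends only on $k,\gamma,D,L,\rho,\sigma,\Delta$.*

*Proof.* Keep the rectangles, parameters and exceptional goals of Theorem 2, and put $\alpha=1/(10\sqrt n)$. In the coordinates of Lemma 4, a round starts with the robot at $(-r_0,0)$. The probes touch it in the directions $0$ and $\pm60^\circ$. By symmetry, suppose $g_2\ge m$. Recall that $\|g\|\le L/100$ in these coordinates.

(a) *Splitting.* Keep the middle probe fixed at $o=(D-r_0,0)$. Let $p=o-De$, with $\beta$ increasing from $0$ to $\alpha$ and

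$$\dot\beta\le\min\{k(\beta+m/L),\ \gamma/2\}.$$

As in Lemma 4, this can be done from rest to rest in time $O(n)$. Here $\dot p=s\tau$ with $s=D\dot\beta$, and $o$ is the wall probe of $p$. The other two probes are the lead probe of $p$ and its reflection.

Since $r_0-D+g_1\in[0.39L,1.01L]$, we have

$$(g-p)^T\tau=(r_0-D+g_1)\sin\beta+g_2\cos\beta\ge\frac{L\beta+m}3>\frac sk.$$

This quantity is at most $0.12L$, whereas $(g-p)^Te\ge0.38L$. So (4) holds. The points $p$, $p+\dot p/\gamma$ and the lead probe lie in the upper half-plane. Conditions 1 and 3 follow as in Lemma 4.

Each lead probe is at least $D$ from the wall probe. The two lead probes are at least $2D\cos(\alpha+\pi/6)\ge D$ apart.

(b) *Reading.* The robot now rests at distance $D\sin\alpha$ from the test line. The average of $B$ fresh readings falls on the wrong side with probability at most $\exp(-BD^2\sin^2\alpha/2\sigma^2)$. Some $B=O(n\log n)$ makes this at most $n^{-2}$.

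(c) *Turning.* Suppose the reading is correct. Withdraw the unused lead probe straight away from the test line, and keep it far away. The robot is at a polar angle $\psi_1\in(0,\alpha)$ and a radius in $[r_0-D\alpha^2/2,\,r_0]$.

Rotate the wall and lead probes rigidly about the resting robot, from heading $\alpha$ to heading $\psi_1+\min(\psi_1,\phi_j)$. Inequality (4) with $s=0$ holds at the first heading by (a), and at the second by part (a) of Lemma 4, whose estimates are pointwise in $\psi$. The headings that satisfy it form an arc of length $\pi/4$, so it holds in between.

Now follow the spiral of Lemma 4 through the current point, from $\psi_1$ to $\pi/2$, using only these two probes. This takes time $O(n)$.

(d) *Rearranging.* Bring the third probe radially into contact at $60^\circ$ from the wall probe, on the side opposite the lead probe. The outer two probes now hold the robot at rest. Rotate all three rigidly by $\phi_j$ to obtain the next starting formation. Lemma 2 applies throughout, and the probes stay at least $D$ apart.

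The splitting steps reduce the radius by at most $nD\alpha^2/2=D/200$ in total. So the radius stays above $0.6L$, as in Theorem 2. The $n$ rounds take time $O(n^2\log n)$, and they fail with probability at most $1/n+3\cdot2^{-n/2}$. Otherwise the run is safe and the error is at most $2\rho2^{-n/2}$. Take $n$ to be a small constant multiple of $\sqrt{T/\log T}$, rounded down. ∎

## 7 Conclusions

We determined how far safe interventions can improve goal identification for the controller of [1] when position errors are bounded. Watching an unobstructed robot leaves an error that does not vanish. Four probes reduce it to $\exp(-\Theta(\sqrt T))$, and no number of probes improves the exponent. The construction uses exactly the interactions that defeat excitation-based estimators. The obstruction comes from safety, which lets the observer steer the robot's progress but never undo it.

The lower bounds already grant the observer a known start, undisturbed dynamics and exact probes. The constructions rely on these idealizations, and they do not guarantee safety on their exceptional runs. Three questions remain open:

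- Our bounds for bounded errors differ by a factor of order $L/\sigma$ in the constant multiplying $\sqrt{kT}$.
- We do not know the best rate under bounded errors when the probes must also keep their distance from one another.
- For Gaussian errors, we have only placed the optimal exponent between $1/2$ and $2/3$.
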